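# LIMIT LAWS FOR ANALYTIC M-ESTIMATORS AT ARBITRARILY DEGENERATE MAXIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta_n$ maximize, over a compact subanalytic set, an average of i.i.d. random functions which extend holomorphically to a fixed complex neighbourhood with a square-integrable bound. The Hessian and the covariance of the score may both be singular, and the parameter need not be identifiable. We prove that every subanalytic function of $\theta_n$ either vanishes with probability tending to one or, once multiplied by a rational power of $n$, has a limit law which is not concentrated at zero. The same holds for maximum likelihood in well-specified models whose likelihood ratios satisfy this analyticity condition, such as overfitted Gaussian location mixtures with bounded means. The proof rests on a quantifier elimination with a Hilbert space parameter, valid outside a Gaussian null set. For analytic criteria, we also show that the law of the iterated logarithm has the same exponent as the limit law when the maximizer is unique and interior and the score covariance is nonsingular, but not in general.

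**Mathematics Subject Classification.** 62F12, 62E20, 60F15, 32B20.

*Keywords and phrases:* M-estimator, degenerate maximum, singular model, subanalytic set, law of the iterated logarithm.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. observations and let $\Theta$ be a compact subset of $\mathbb R^d$. Given a criterion $m$, we denote by $\theta_n$ the lexicographically smallest maximizer on $\Theta$ of
$$M_n(t)=\frac1n\sum_{i=1}^n m(X_i,t).$$
Suppose that $\mathrm E\,m(X,\cdot)$ has a unique interior maximizer $\theta$ with nonsingular Hessian $H$, and let $G$ be the covariance matrix of the score $\nabla m(X,\theta)$. Under the usual smoothness conditions,
$$\sqrt n\,(\theta_n-\theta)\xrightarrow{\mathcal D}\mathcal N\left(0,H^{-1}GH^{-1}\right).\tag{1}$$

For the kernel mode estimator with a vanishing bandwidth, Mokkadem and Pelletier [16] give the analogue of (1) and a law of the iterated logarithm. They also treat degenerate modes when $d=1$, and they ask what happens in higher dimension; the question is recalled in [23]. In their setting $G$ is always nonsingular ([16], Prop. 2.3). We study the same question for general analytic criteria, in its hardest form: $H$ and $G$ may both be singular, and the true maximizers may form a set with singularities. This is the situation of overfitted mixtures, latent variable models and neural networks.

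Limit laws for the parameter are known for particular degeneracies. Sargan [20] and Rotnitzky *et al.* [19] treat a rank deficiency of one. Radchenko [17] and Eltzner and Huckemann [9] assume an expansion of the criterion of a prescribed form. For finite mixtures, Chen [3], Ho and Nguyen [12] and Heinrich and Kahn [11] obtain upper bounds and minimax rates. General singularities are handled by Dacunha-Castelle and Gassiat [4], Liu and Shao [14], Drton [8] and Watanabe [22], the last under analyticity conditions close to ours. Their limit laws concern the likelihood ratio, or the fitted distribution at the scale $n^{-1/2}$. At that scale, parameters of very different orders of magnitude can be tied. We know of no earlier theorem giving the exact order and a limit law for the parameter at an arbitrary analytic singularity.

Our main result provides both. Assume that $\Theta$ is subanalytic, and that the criterion (or the likelihood ratio of a well-specified model) satisfies the analyticity condition of Section 2. Let $\psi$ be any subanalytic map: a coordinate of the error, the distance to the set of true parameters, or a Wasserstein distance between mixing measures. Then either $\mathrm P(\psi(\theta_n)=0)\to1$, or there is a rational number $\rho$ such that
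$$n^{\rho/2}\,\psi(\theta_n)\xrightarrow{\mathcal D}Z,\qquad \mathrm P(Z\neq0)>0.\tag{2}$$
In particular, no logarithmic factor occurs. An atom of $Z$ at zero is resolved by finitely many faster rates, each with its own limit law, and by the event $\psi(\theta_n)=0$.

The limit is easy to describe. Write $M_n=M+n^{-1/2}\xi_n$, where $\xi_n$ converges in law to a Gaussian analytic function $\xi$. The value of $\psi$ at the maximizer of $M+\varepsilon\xi$ has a Puiseux expansion in $\varepsilon$, and its leading term gives the rate and the limit.

The difficulty is to replace $\xi$ by $\xi_n$. Ties may be broken by terms of high order in $\varepsilon$, which are much smaller than $\xi_n-\xi$. Subanalytic geometry gives the required uniformity for finite-dimensional noise, but $\xi_n$ is generally infinite-dimensional. We show that the quantifier elimination of Denef and van den Dries [6] survives a Hilbert space parameter, outside a Gaussian null set. A volume-preserving change of variables then shows that only finitely many rates occur.

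Finally, we compare weak and strong rates. In [16] they differ only by an iterated logarithm. We exhibit an identifiable Gaussian model, polynomial in two parameters, whose maximum likelihood estimator has weak rate $n^{-1/6}$ and exact strong rate $(\ln\ln n/n)^{1/10}$.

We do not give a closed formula for $\rho$ in general. Moreover, our criterion does not depend on $n$, so that the kernel mode estimator is covered for a fixed bandwidth only.

Section 2 contains the statements and Section 3 their proofs.

## 2. Assumptions and results

Throughout, *subanalytic* means globally subanalytic. Thus a set is subanalytic if it is described by a finite formula made of polynomial inequalities, analytic functions restricted to compact boxes, logical connectives and quantifiers over real variables (see [7]). A map is subanalytic if its graph is. All semialgebraic sets and maps are of this kind.

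**(A1)** $\Theta$ is a nonempty compact subanalytic subset of $\mathbb R^d$.

Let $\Omega\subset\mathbb C^d$ be a bounded open neighbourhood of $\Theta$, stable under conjugation. We say that $g(x,t)$ satisfies the *analyticity condition* if it extends to $t\in\Omega$ as a function which is measurable in $x$ and holomorphic in $t$, with $g(x,\bar t)=\overline{g(x,t)}$ and
$$\mathrm E\sup_{t\in\Omega}|g(X,t)|^2<\infty .$$
We require one of the following two assumptions.

**(A2)** $m$ satisfies the analyticity condition.

**(A′2)** $m=\ln(1+\ell)$, where

i) for each $t\in\Theta$, $1+\ell(\cdot,t)$ is a probability density with respect to the law of $X$;

ii) $\ell(\cdot,t_0)=0$ for some $t_0\in\Theta$;

iii) $\ell$ satisfies the analyticity condition.

**Remarks.**

1) Assumption (A2) does not ask for a correct model. It holds for least squares when the covariates lie in a compact set, the response has a fourth moment, and the regression function is jointly analytic, as for networks with $\tanh$ units. It also holds for the Gaussian kernel mode estimator with a fixed bandwidth, whatever the law of $X$.

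2) Assumption (A′2) holds for well-specified Gaussian location mixtures with bounded means and any fixed number of superfluous components. Indeed, the likelihood ratio is bounded on $\Omega$ by $Ce^{C|x|}$. The weights are allowed to vanish.

Let $\mathbb H$ be the real Hilbert space of square-integrable holomorphic functions $v$ on $\Omega$ such that $v(\bar t)=\overline{v(t)}$. Define $M\in\mathbb H$ and a centred random element $Y$ of $\mathbb H$ by
$$\begin{aligned}M&=\mathrm E\,m(X,\cdot), & Y&=m(X,\cdot)-M &&\text{under (A2)},\\ M&=-\tfrac12\,\mathrm E\,\ell(X,\cdot)^2, & Y&=\ell(X,\cdot)-\mathrm E\,\ell(X,\cdot) &&\text{under (A}'\text{2)}.\end{aligned}$$
In both cases, the set $\Theta_0$ of maximizers of $M$ on $\Theta$ is the set of true parameters.

Let $\Sigma$ be the covariance operator of $Y$, and let $V$ be the closure of its range. Then $Y\in V$ a.s. If $Y_i$ denotes the copy of $Y$ built from $X_i$, then $\xi_n=n^{-1/2}\sum_{i\le n}Y_i$ converges in law to a centred Gaussian element $\xi$ with support $V$ (see [13]).

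For $g\in\mathbb H$, let $\vartheta(g)$ be the lexicographically smallest maximizer of $g$ on $\Theta$; this is a Borel map. Given a subanalytic map $\psi:\Theta\to\mathbb R^{d'}$, set
$$T(v,\varepsilon)=\psi\big(\vartheta(M+\varepsilon v)\big),\qquad v\in V,\ \varepsilon>0.\tag{3}$$
For fixed $v$, this is a subanalytic function of $\varepsilon$. If it vanishes for all small $\varepsilon$, we put $r(v)=\infty$ and $z(v)=0$. Otherwise there are unique $r(v)\in\mathbb Q$ and $z(v)\neq0$ such that
$$T(v,\varepsilon)=\varepsilon^{r(v)}\big(z(v)+o(1)\big)\qquad(\varepsilon\to0).\tag{4}$$
We give $\mathbb Q\cup\{\infty\}$ the discrete topology, and read $\varepsilon^{-r}T$ as $0$ when $r=\infty$.

**Theorem 2.1** (Limit law)**.** *Assume (A1) and either (A2) or (A′2), and let $\psi$ be subanalytic.*

*i) Almost surely, $r(\xi)$ belongs to a fixed finite set.*

*ii) There are random variables $r_n$ such that $\mathrm P(r_n=\infty,\ \psi(\theta_n)\ne0)\to0$ and*
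$$\left(r_n,\ n^{r_n/2}\psi(\theta_n)\right)\xrightarrow{\mathcal D}\big(r(\xi),z(\xi)\big).$$

*iii) Let $\rho$ be the smallest value taken by $r(\xi)$ with positive probability. If $\rho=\infty$, then $\mathrm P(\psi(\theta_n)=0)\to1$. Otherwise (2) holds with $Z=z(\xi)\mathbf 1_{\{r(\xi)=\rho\}}$.*

*If $\psi(t)=\psi(t')$ whenever $m(X,t)=m(X,t')$ a.s., these conclusions hold for every measurable maximizer of $M_n$.*

**Remarks.**

1) The choice $\psi(t)=(1,t)$ shows that $\theta_n$ converges in law to a random point of $\Theta_0$.

2) The exponent can really be random. In the model $\mathcal N((t^2,t^3),I_2)$, $|t|\le1$, with true value $0$ and $\psi(t)=t$, it equals $1/2$ or $\infty$, each with probability $1/2$.

Since the exponents are rational, they can be recovered exactly from the data. This makes subsampling with an estimated rate, an idea of Bertail *et al.* [1], valid without knowledge of the singularity.

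Let $\tau$ be a continuous subanalytic map, equal to a constant $\tau_0$ on $\Theta_0$, and take $\psi=\tau-\tau_0$. Choose integers $b=b_n\to\infty$ with $\ln b=o(\ln n)$, and compute the estimators $\theta^{(j)}$ on $\lfloor n/b\rfloor$ disjoint blocks of size $b$. Let $\hat q$ be the empirical $\beta$-quantile of the numbers $|\tau(\theta^{(j)})-\tau(\theta_n)|$. Among the fractions with denominator at most $\sqrt{\ln b}$, let $\hat r$ be one closest to $-2\ln\hat q/\ln b$ (with $\hat r=0$ if $\hat q=0$).

**Corollary 2.2** (Confidence balls)**.** *Under the assumptions of Theorem 2.1, for all but finitely many $\beta$ in $]\mathrm P(r(\xi)=\infty),1[$,*
$$\mathrm P\left(|\tau(\theta_n)-\tau_0|\le\hat q\,(b/n)^{\hat r/2}\right)\longrightarrow\beta .$$

The law of $X$ is fixed in this statement; no uniformity is claimed.

We now state the general facts behind Theorem 2.1. Let $V$ be any separable real Hilbert space, and let $\xi$ be a centred Gaussian element with support $V$. A real function on an open subset of $V\times\mathbb R^k$ is *analytic* if it extends locally to a holomorphic function on the complexification.

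We call a subset of $V\times\mathbb R^p$ *definable* if it is described by a finite formula as above, in which one may also use functions $g(v,y)$ analytic near $V\times B$, with $y$ restricted to a compact box $B$. The variable $v\in V$ is never quantified. For fixed $v$, the sections of a definable set are subanalytic. The map (3) has a definable graph, because $(v,t)\mapsto v(t)$ is analytic and $\Theta$ is covered by finitely many boxes contained in $\Omega$.

**Theorem 2.3** (Definable sets are continuity sets)**.** *Every definable set $A\subset V$ satisfies $\mathrm P(\xi\in\partial A)=0$.*

**Theorem 2.4** (Delta method without differentiability)**.** *Let $T:V\times\,]0,\infty[\,\to\mathbb R^{d'}$ have a definable graph and be Borel in $v$, and define $r$ and $z$ as in (4). If $\zeta_n\to\xi$ in law in $V$ and $\varepsilon_n\to0$, then $\mathrm P(r(\zeta_n)=\infty,\ T(\zeta_n,\varepsilon_n)\neq0)\to0$ and*
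$$\left(r(\zeta_n),\ \varepsilon_n^{-r(\zeta_n)}T(\zeta_n,\varepsilon_n)\right)\xrightarrow{\mathcal D}\big(r(\xi),z(\xi)\big).$$

We return to $\theta_n$ and consider its strong rate. When $\Theta_0=\{\theta\}$ with $\theta$ interior to $\Theta$, the Łojasiewicz exponent of $M$ is the rational number $L\ge2$ such that
$$\min_{|t-\theta|=s}\,[M(\theta)-M(t)]\sim cs^L\qquad(s\to0)$$
for some $c>0$.

**Theorem 2.5** (Law of the iterated logarithm)**.** *Assume (A1) and (A2).*

*i) If $\rho<\infty$, then*
$$\limsup_{n\to\infty}\left(\frac n{2\ln\ln n}\right)^{\rho/2}|\psi(\theta_n)|>0\quad a.s.$$

*ii) Suppose that $\Theta_0=\{\theta\}$, that $\theta$ is interior, and that $G$ is nonsingular. For $\psi(t)=t-\theta$, one has $\rho=1/(L-1)$, and the above upper limit is a.s. a finite constant.*

The condition on $G$ cannot be removed.

**Proposition 2.6.** *Consider the model $\mathcal N(\mu(t),I_2)$, $t\in[-1,1]^2$, with $\mu(t)=(t_1^5+t_1t_2^2,\ t_2^3)$ and true value $0$. The maximum likelihood estimator satisfies*
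$$n^{1/6}\theta_n\xrightarrow{\mathcal D}\left(N_1|N_2|^{-2/3},\,N_2^{1/3}\right),$$
*where $N_1,N_2$ are independent standard normal variables. Almost surely, the sequence $(n/(2\ln\ln n))^{1/10}\,\theta_n$ is bounded and has limit set $[-1,1]\times\{0\}$.*

## 3. Proofs

### 3.1. Tools from analytic geometry

Besides the Tarski–Seidenberg theorem, we use the following known facts. See [7] for (F1) and (F2), [15] for (F3), [18] for (F4), and [5], Chapter II, for (F5).

**(F1)** A subanalytic function of $\varepsilon>0$ is given near $0$ by a convergent series in some $\varepsilon^{1/p}$, with finitely many negative powers.

**(F2)** The domain of a subanalytic map is a finite disjoint union of subanalytic sets which are analytic submanifolds, and on which the map is analytic of constant rank. In a subanalytic family of discrete sets, the cardinalities are bounded.

**(F3)** If $g(b,\varepsilon)$ is subanalytic, the leading exponents of the functions $g(b,\cdot)$ form a finite set.

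**(F4)** (Weierstrass.) Let $E$ be a complex Banach space, and let $g$ be holomorphic near $(e_0,w_0)\in E\times\mathbb C$, with a nonzero germ $g(e_0,\cdot)$ at $w_0$. There are arbitrarily small neighbourhoods $E'\times D$, with $D$ a disc, on which $g=uP$. Here $u$ is holomorphic without zeros, and $P$ is a monic polynomial in $w$ with holomorphic coefficients. Real data give real $u$ and $P$. Every function holomorphic near $E'\times\overline D$ can be written on $E'\times D$ as $qP+R$, with $q$ and $R$ holomorphic and $R$ a polynomial in $w$ of degree less than $\deg P$. The usual proof by Cauchy integrals does not involve the dimension of $E$.

**(F5)** (Strong Noetherian property.) Given a family of holomorphic maps from an open subset of $\mathbb C^p$ to $\mathbb C^k$ and a compact subset of that open set, finitely many members of the family generate, at each point of the compact set, the same module of germs as the whole family.

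### 3.2. Definable sets are continuity sets

In this section, "almost every" refers to the law of $\xi$. We repeatedly use that open covers in separable metric spaces have countable subcovers.

**Lemma 3.1.** *The zero set of a nonzero analytic function $g$ on a connected open subset of $V$ is null.*

*Proof.* Use coordinates in an orthonormal basis which diagonalizes the covariance of $\xi$. They are independent nondegenerate normal variables. At each point some partial derivative of $g$ is nonzero, since otherwise $g\equiv0$. The zero set is therefore covered by the countably many sets $\{\partial^\alpha g=0,\ \partial_i\partial^\alpha g\ne0\}$. Such a set meets each line parallel to the $i$-th axis in a countable set, so it is null by Fubini's theorem. □

In infinite dimension, the ring $\mathcal O$ of holomorphic germs at a point is not Noetherian. The next lemma is our substitute. It is essential that the null set does not depend on $y$.

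**Lemma 3.2.** *Let $W\subset V_{\mathbb C}\times\mathbb C^p$ be open, and let $g_1,g_2,\dots:W\to\mathbb C^k$ be holomorphic. For almost every $v\in V$ and every $y$ with $(v,y)\in W$, the germs of the $g_i$ at $(v,y)$ generate a finitely generated $\mathcal O$-module.*

*Proof.* We use induction on $p$, for all $k$ at once. We may assume that $W$ is the product of a ball centred in $V$ and a polydisc, and that some $g_i$ is nonzero.

In the matrix with columns $g_i$, choose a minor $\Delta\not\equiv0$ of maximal size $s$. After reordering, it uses the first $s$ rows and columns. The bordering minors vanish, so $\Delta$ times any other row is a combination of the first $s$ rows with holomorphic coefficients. As $\mathcal O$ is an integral domain, a linear relation between the germs $g_i$ holds as soon as it holds in those rows. We may thus assume $k=s$. Cramer's rule then gives
$$\Delta\,\mathcal O^k\subset\mathcal Og_1+\dots+\mathcal Og_k.\tag{5}$$
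By Lemma 3.1, $\Delta(v,\cdot)\not\equiv0$ for almost every $v$. If $p=0$, then $\Delta$ is a unit at such points, and (5) concludes.

Let $p\ge1$, and consider a point $(v_0,y_0)$ with $v_0\in V$ and $\Delta(v_0,\cdot)\not\equiv0$. After a linear change of $y=(y',w)$, (F4) gives $\Delta=uP$ and $g_i=q_iP+R_i$ on a neighbourhood which does not depend on $i$.

Apply the induction hypothesis to the vectors of coefficients of the $R_i$. For almost every $v$ and every $y'$ in this neighbourhood, there is $N\ge k$ such that each $R_i$ is a combination of $R_1,\dots,R_N$, with coefficients holomorphic near $(v,y')$. Hence, at each point $(v,y',w)$ of the neighbourhood,
$$g_i\in\mathcal Og_1+\dots+\mathcal Og_N+P\,\mathcal O^k=\mathcal Og_1+\dots+\mathcal Og_N,$$
where the equality comes from (5). Countably many such neighbourhoods cover the points considered. □

Let $U\subset V$ be open. A *term* over $U$ is a function of $(v,x)\in U\times\mathbb R^p$ built from constants and coordinates of $x$ by finitely many of the following operations:

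- sums, products and inversions, with $0^{-1}=0$;
- substitutions for $y$ in a function $g(v,y)$ which is analytic near $U\times B$, for a compact box $B$, and is set equal to $0$ for $y\notin B$.

A subset of $U\times\mathbb R^p$ is *simple* if it is a finite Boolean combination of sets where a term is positive. It is *tame* if almost every $v\in U$ has a neighbourhood over which it is simple.

Tame sets are stable under Boolean operations, and under preimages by maps $(v,x)\mapsto(v,x')$ in which the coordinates of $x'$ are terms. Moreover, a set which is tame over a neighbourhood of almost every point is tame.

The following elimination step adapts the argument of Denef and van den Dries [6], with Lemma 3.2 in place of Noetherianity.

**Lemma 3.3.** *Let $B\subset\mathbb R^p$ and $C\subset\mathbb R^N$ be compact boxes. Let $A\subset U\times B\times C$ be given by a Boolean combination of sign conditions on finitely many functions $f_j(v,x,y)$, analytic near $U\times B\times C$. Then the projection of $A$ on $U\times\mathbb R^p$ is tame.*

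*Proof.* We use induction on $N$, the case $N=0$ being clear. By compactness of $B\times C$, it suffices to treat the part of $A$ in some neighbourhood of $(v_0,x_0,y_0)$, for almost every $v_0$ and every $(x_0,y_0)$.

*First case: none of the germs of the functions $f_j(v,x,\cdot)$ at points of $C$ is zero.* Add the affine functions defining $C$ to the $f_j$. After a linear change of $y=(y',w)$, (F4) applies to all of them at $(v_0,x_0,y_0)$. Thus, on a small neighbourhood $U'\times B'\times C'\times I$, each $f_j$ is a function of constant nonzero sign times a polynomial in $w$.

By the Tarski–Seidenberg theorem, the existence of a suitable $w\in I$ is equivalent to a Boolean combination of polynomial sign conditions on the coefficients. These coefficients are analytic in $(v,x,y')$, so the induction hypothesis applies.

*General case.* Apply Lemma 3.2 to the $y$-derivatives of local holomorphic extensions of a function $f=f_j$. For almost every $v_0$ and every $(x_0,y_0)$, there is $s\ge1$ such that the derivatives $\partial_y^\alpha f$ with $|\alpha|<s$ generate the same ideal as all the $y$-derivatives.

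The vector $F$ of these derivatives therefore satisfies, near that point, a system $\partial_{y_l}F=J_lF$ with holomorphic matrices $J_l$. Solving it along the segment from $y_0$ to $y$ gives
$$F(v,x,y)=R(v,x,y)\,F(v,x,y_0),$$
with a holomorphic matrix $R$. In particular, the derivatives of order $s$ are holomorphic combinations of the functions $a_\alpha(v,x)=\partial^\alpha_yf(v,x,y_0)/\alpha!$, $|\alpha|<s$. We apply Taylor's formula with integral remainder and take real parts. This gives
$$f=\sum_{|\alpha|<s}a_\alpha(v,x)\,e_\alpha(v,x,y),\qquad e_\alpha=(y-y_0)^\alpha+O(|y-y_0|^s),\tag{6}$$
where the $e_\alpha$ are analytic on a convex product neighbourhood of $(v_0,x_0,y_0)$.

Split the range of $(v,x)$ into finitely many simple sets. On one of them all the $a_\alpha$ vanish, and so does $f$. On each of the others, a fixed $a_{\alpha^*}$ has the largest modulus and a fixed nonzero sign. There $f/a_{\alpha^*}$ is the value of
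$$\tilde f(v,x,c,y)=e_{\alpha^*}+\sum_{\alpha\ne\alpha^*}c_\alpha e_\alpha$$
at $c_\alpha=a_\alpha/a_{\alpha^*}\in[-1,1]$.

By (6), $\tilde f(v,x,c,\cdot)$ has a nonzero Taylor polynomial at $y_0$ for every $(v,x,c)$. By connectedness, none of its germs is zero. Do this for all the $f_j$, and apply the first case with $(x,c)$ in place of $x$. Substituting the terms $a_\alpha/a_{\alpha^*}$ for the $c_\alpha$ preserves tameness, and the lemma follows. □

*Proof of Theorem 2.3.* We first show that projections of tame sets along real variables are tame. It is enough to consider a simple set.

Introduce a new real variable for each subterm. Distinguish cases according to whether the arguments of inversions vanish, and whether the arguments of analytic functions lie in their boxes. Our set becomes a finite union of projections of sets defined by polynomial sign conditions and by conditions of the form "$w\in B$ and $w_0=g(v,w)$".

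Choose $K\ge1$ bounding the coordinates of all these boxes. Distinguish further according to which variables have modulus greater than $K$. Such variables are not arguments of any $g$. Replace them by their inverses and clear denominators. All variables now range over compact intervals, so Lemma 3.3 applies. The free variables are restored by substituting inverses, which preserves tameness.

By induction on formulas, every definable set is tame. It remains to consider a simple subset of an open set $U\subset V$. By Lemma 3.1, an analytic function has locally constant sign near almost every point. By induction on its construction, every term in $v$ alone is therefore analytic near almost every point, and has locally constant sign near almost every point. The indicator of a simple set is thus locally constant almost everywhere. □

### 3.3. The delta method

For $s\in\mathbb Q$ and an integer $k\ge1$, let $A_{s,k}$ be the set of $v$ for which there is a vector $y$ with $1/k\le|y|\le k$ and
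$$|\varepsilon^{-s}T(v,\varepsilon)-y|\le\varepsilon^{1/k}\qquad\text{for all }0<\varepsilon<1/k.\tag{7}$$
On this set $r(v)=s$ and $z(v)=y$. Let $A_{\infty,k}$ be the set of $v$ such that $T(v,\varepsilon)=0$ for all $0<\varepsilon<1/k$.

These countably many sets are definable, and they cover $V$ by (F1). The sets $\{v\in A_{s,k}:z_i(v)<q\}$, with $s,q\in\mathbb Q$, are definable too. By Theorem 2.3, almost every $v$ lies on the boundary of none of them. Such a $v$ is interior to some $A_{s,k}$, and $z$ is continuous at $v$.

If $v_n\to v$, then $v_n\in A_{s,k}$ for large $n$. Hence $r(v_n)=s$. When $s=\infty$, we have $T(v_n,\varepsilon_n)=0$ for large $n$. Otherwise (7) gives $\varepsilon_n^{-s}T(v_n,\varepsilon_n)\to z(v)$. Theorem 2.4 follows from Skorokhod's representation theorem. □

We record a consequence of (7). For $s<\infty$, and for $\varepsilon$ smaller than a constant depending only on $k$,
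$$\frac{\varepsilon^s}{2k}\le|T(v,\varepsilon)|\le2k\,\varepsilon^s\qquad\text{for all }v\in A_{s,k}.\tag{8}$$

### 3.4. Finiteness of the set of exponents

From now on, $T$ is given by (3). We prove Part i) of Theorem 2.1 by comparison with a finite-dimensional family.

**Lemma 3.4.** *There are $\phi_1,\dots,\phi_q\in V$ and a constant $C_0>0$ with the following properties.*

*i) For $v\in V$ and $t,t'\in\Theta$,*
$$|v(t)-v(t')|\le C_0\|v\|\max_i|\phi_i(t)-\phi_i(t')|.$$

*ii) For each $v\in V$, there is a smooth map $c$ from a real neighbourhood of $\Theta$ to $\mathbb R^q$ such that*
$$\nabla v=\sum_ic_i\nabla\phi_i,\qquad D^2v=\sum_ic_iD^2\phi_i.$$

*Proof.* Apply (F5) to the functions $v(t)-v(t')$ on $\Theta\times\Theta$, and to the maps $(\nabla v,D^2v)$ on $\Theta$, as $v$ ranges over $V$. Let the $\phi_i$ be the elements selected in either case. Compactness gives i) with a constant depending on $v$, and the Banach–Steinhaus theorem gives the stated form. For ii), take real parts of the local coefficients and use a partition of unity. □

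Differentiating the first identity in ii) and subtracting the second, we obtain
$$\sum_i(\partial_jc_i)\,\nabla\phi_i=0,\qquad j=1,\dots,d.\tag{9}$$

Write $\phi_a=\sum_ia_i\phi_i$ for $a\in\mathbb R^q$, and $\Phi=(M,\phi_1,\dots,\phi_q)$. Let $\Theta'$ be the set of points of $\Theta$ which are lexicographically smallest in their fibre of $\Phi$. By Lemma 3.4 i), each function $M+\varepsilon v$ is constant on these fibres. Hence $\vartheta(M+\varepsilon v)\in\Theta'$.

By (F2), $\Theta'$ is a finite disjoint union of manifolds on which $\Phi$ has constant rank. We call them strata. Being injective on $\Theta'$, the map $\Phi$ is an immersion on each stratum.

For $b\in\mathbb R^q$, let $\mathcal C(b,\varepsilon)$ be the set of nondegenerate critical points of the restrictions of $M+\varepsilon\phi_b$ to the strata. Strata of dimension zero are included. This is a subanalytic family of discrete sets, so their cardinalities are bounded by some $N$. Order the points of $\mathcal C(b,\varepsilon)$ lexicographically. By (F3), the leading exponents of $|\psi|$ along the resulting branches, for all $b$, form a finite set $\mathcal E$.

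We claim that $s\in\mathcal E$ whenever $s<\infty$ and $A_{s,k}$ has an interior point $v$. In view of Section 3.3, this proves Part i).

Choose a ball $Q\subset\mathbb R^q$ such that $v+\phi_a\in A_{s,k}$ for $a\in Q$. Let $c$ be associated with $v$ by Lemma 3.4. Fix $\varepsilon$ so small that (8) holds, and put
$$t_a=\vartheta\big(M+\varepsilon(v+\phi_a)\big),\qquad\Gamma(a)=a+c(t_a).$$
The point $t_a$ is critical for the restriction of $M+\varepsilon(v+\phi_a)$ to its stratum.

The differentials of $M+\varepsilon v,\phi_1,\dots,\phi_q$ span the cotangent spaces of each stratum, because $\Phi$ is an immersion and $dv$ is a combination of the $d\phi_i$. By the parametric transversality theorem, $\lambda(M+\varepsilon v)+\phi_a$ has only nondegenerate critical points on the strata for Lebesgue almost every $(\lambda,a)$. This property is invariant under scaling of $(\lambda,a)$. It therefore holds for $\lambda=1/\varepsilon$ and almost every $a$.

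Moreover, $a\mapsto t_a$ is subanalytic. There is thus a set $Q'\subset Q$ of full measure on which $t_a$ is nondegenerate, and near each point of which $a\mapsto t_a$ is smooth with values in one stratum. The map $\Gamma$ has two properties on $Q'$.

*It is at most $N$-to-one.* The functions $v+\phi_a$ and $\phi_{\Gamma(a)}$ have the same gradient and Hessian at $t_a$. Hence $t_a\in\mathcal C(\Gamma(a),\varepsilon)$. Since $a=\Gamma(a)-c(t_a)$, a value of $\Gamma$ has at most $N$ preimages.

*Its Jacobian equals one.* Let $Dt$ be the derivative of $a\mapsto t_a$. Differentiating the critical point equation and using nondegeneracy, we see that $Dt(w)=0$ whenever $\nabla\phi_w(t_a)=0$. By (9), this is the case for every $w$ in the range of $Dc(t_a)$. Thus $Dt\,Dc=0$, and
$$\det D\Gamma=\det(I_q+Dc\,Dt)=\det(I_d+Dt\,Dc)=1.$$

By the area formula, $\Gamma(Q')$ has volume at least $\mathrm{vol}(Q)/N$. It also lies in a ball which does not depend on $\varepsilon$. Taking $\varepsilon=1/j$ with $j\to\infty$, we find a point $b$ which belongs to infinitely many of these sets.

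For the corresponding values of $\varepsilon$, (8) shows that $\mathcal C(b,\varepsilon)$ contains a point at which $\varepsilon^s/(2k)\le|\psi|\le2k\varepsilon^s$. One of the finitely many branches therefore has leading exponent $s$. Hence $s\in\mathcal E$, as claimed. □

### 3.5. Limit law for the estimator

Part iii) of Theorem 2.1 follows from Parts i) and ii). It remains to prove Part ii) and the last assertion.

#### 3.5.1. *Analytic criteria*

Under (A2), we have $\psi(\theta_n)=T(\xi_n,n^{-1/2})$. Part ii) is then Theorem 2.4, with $r_n=r(\xi_n)$.

For the last assertion, apply Section 3.3 to the indicator that $\Phi$ is not constant on the set of maximizers of $M+\varepsilon v$. Suppose that one of the corresponding sets $A_{s,k}$, with $s<\infty$, had an interior point $v$. For a fixed small $\varepsilon$, the indicator would then equal one at $v+\phi_a$ for all small $a$.

But the convex function $a\mapsto\max_\Theta[M+\varepsilon(v+\phi_a)]$ is differentiable at some such $a$. There, all maximizers give the same values to the $\phi_i$. They then give the same value to $v$, and hence to $M$. This is a contradiction.

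It follows that, with probability tending to one, $\Phi$ is constant on the maximizers of $M_n$. Since $\Phi(t)=\Phi(t')$ implies $m(X,t)=m(X,t')$ a.s., the assertion is proved. □

#### 3.5.2. *Maximum likelihood*

Under (A′2), the log-likelihood need not extend holomorphically to $\Omega$. We show that nevertheless
$$\mathrm P\left(\theta_n=\vartheta(M+n^{-1/2}\zeta_n)\right)\to1\quad\text{for some }\zeta_n\in V\text{ with }\|\zeta_n-\xi_n\|\xrightarrow{P}0.\tag{10}$$
Theorem 2.4 then concludes. We use a quadratic minorant, as in the algorithms of Böhning and Lindsay [2].

Write $\ell_t=\ell(\cdot,t)$. Let $\|\cdot\|_2$ be the $L^2$ norm for the law of $X$, and let $P_n$ denote empirical means. Let $e_t\in V$ represent evaluation at $t$. For $t\in\Theta$ we have $\ell_t(X)=\langle e_t,Y\rangle$, and $e_{t_0}=0$.

*Step 1: comparison of norms.* We claim that
$$\|e_t-e_{t'}\|\le C\,\|\ell_t-\ell_{t'}\|_2\qquad(t,t'\in\Theta).\tag{11}$$
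Related envelope bounds for mixtures appear in [10]. Choose $w_i\in V$ with $\|\Sigma w_i-\phi_i\|\le1/(2C_0)$. By Lemma 3.4 i),
$$\|e_t-e_{t'}\|\le C_0\max_i|\langle\Sigma w_i,e_t-e_{t'}\rangle|+\tfrac12\|e_t-e_{t'}\|.$$
Since $\langle\Sigma w_i,e_t-e_{t'}\rangle=\mathrm E[\langle w_i,Y\rangle(\ell_t-\ell_{t'})(X)]$, the Cauchy–Schwarz inequality gives (11).

Let $\Sigma_n=P_n(Y\otimes Y)$ and $\delta_n=C^2\|\Sigma_n-\Sigma\|$. By the law of large numbers, $\delta_n\to0$ a.s. From (11), for $v\in V$ and $t,t'\in\Theta$,
$$|v(t)|\le C\|v\|\,\|\ell_t\|_2,\qquad\left|P_n(\ell_t-\ell_{t'})^2-\|\ell_t-\ell_{t'}\|_2^2\right|\le\delta_n\|\ell_t-\ell_{t'}\|^2_2.\tag{12}$$

As $\mathrm E\|Y\|^2<\infty$, we have $\max_{i\le n}\|Y_i\|=o_P(\sqrt n)$. Choose constants $K_n\to\infty$ so slowly that
$$\omega_n=CK_nn^{-1/2}\max_{i\le n}\|Y_i\|\xrightarrow{P}0.$$
Then choose constants $\kappa_n\downarrow1$ such that, with probability tending to one,
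$$\omega_n\le\tfrac12,\qquad\delta_n\le\tfrac12,\qquad(1+\delta_n)(1-\omega_n)^{-2}<\kappa_n.$$
We work on this event. For $t$ in $\Theta_n=\{t\in\Theta:\|\ell_t\|_2\le K_n/\sqrt n\}$, we have $\max_i|\ell_t(X_i)|\le\omega_n$.

*Step 2: localization.* Put $\hat\ell=\ell_{\theta_n}$. Fix $K>0$, take $n$ so large that $K\le K_n$, and suppose that $\|\hat\ell\|_2\ge K/\sqrt n$. Let $u=K\hat\ell/(\sqrt n\,\|\hat\ell\|_2)$.

Since $P_n\ln(1+\hat\ell)\ge0$, concavity gives $P_n\ln(1+u)\ge0$. On the sample $|u|\le1/2$, so that $\ln(1+u)\le u-u^2/4$. By (12),
$$0\le nP_nu-\tfrac n4P_nu^2\le CK\|\xi_n\|-K^2/8.$$
As $\|\xi_n\|$ is tight, it follows that $\|\hat\ell\|_2=O_P(n^{-1/2})$. By (11), also $\|e_{\theta_n}\|=O_P(n^{-1/2})$. In particular, $\theta_n\in\Theta_n$ with probability tending to one.

*Step 3: the minorant.* Define
$$\zeta_n=\sqrt n\left(\kappa_n^{-1}P_n\frac Y{1+\hat\ell}+\Sigma e_{\theta_n}\right)\in V.$$
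We have
$$\sqrt n\,P_n\frac Y{1+\hat\ell}=\xi_n-\sqrt n\,\Sigma_ne_{\theta_n}+\sqrt n\,P_n\frac{Y\hat\ell^2}{1+\hat\ell}.$$
When $\theta_n\in\Theta_n$, the norm of the last term is at most $2\omega_n\sqrt n\|e_{\theta_n}\|P_n\|Y\|^2=o_P(1)$. Hence $\zeta_n=\xi_n+o_P(1)$.

Let $\widetilde M_n=M+n^{-1/2}\zeta_n$. Expanding the square gives
$$\kappa_n\left[\widetilde M_n(t)-\widetilde M_n(\theta_n)\right]=P_n\frac{\ell_t-\hat\ell}{1+\hat\ell}-\frac{\kappa_n}2\|\ell_t-\hat\ell\|_2^2.$$
Suppose that $t,\theta_n\in\Theta_n$. By Taylor's formula for the logarithm and (12), the right-hand side is at most $M_n(t)-M_n(\theta_n)$, which is nonpositive. The first inequality is strict if $\|\ell_t-\hat\ell\|_2\ne0$.

On the other hand, $\widetilde M_n(t_0)=0$. By (12), every maximizer of $\widetilde M_n$ therefore satisfies $\|\ell_t\|_2\le2C\|\zeta_n\|/\sqrt n$. So, with probability tending to one, all these maximizers lie in $\Theta_n$. They are then exactly the points $t$ with $\|\ell_t-\hat\ell\|_2=0$.

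By (11), all these points maximize the likelihood. Thus $\theta_n$ is the smallest of them, and (10) is proved.

For any other measurable maximum likelihood estimator, the same argument produces a $\zeta_n$ such that $\vartheta(M+n^{-1/2}\zeta_n)$ has the same fitted density. This gives the last assertion of Theorem 2.1. □

### 3.6. Confidence balls

Here $T(v,\varepsilon)\to0$ as $\varepsilon\to0$, so $r(v)>0$ for every $v$. Apart from finitely many values of $\beta$, there is a rational $s$ such that
$$\mathrm P(r(\xi)>s)<\beta<\mathrm P(r(\xi)\ge s).$$
For $x>0$, set
$$F(x)=\mathrm P(r(\xi)>s)+\mathrm P(r(\xi)=s,\ |z(\xi)|\le x).$$

For $\lambda>0$, (3) gives $r(\lambda v)=r(v)$ and $z(\lambda v)=\lambda^{r(v)}z(v)$. The definable set $\{r=s,\ |z|=x\}$ therefore has empty interior, and it is null by Theorem 2.3. Hence $F$ is continuous.

Take a continuity point of $(r,z)$ at which $r=s$, and rescale it. This shows that $\{r=s,\ x<|z|<x'\}$ has nonempty interior whenever $0<x<x'$. Hence $F$ is strictly increasing. Let $x_\beta$ be the solution of $F(x)=\beta$.

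By Theorem 2.1, $\mathrm P(n^{s/2}|\psi(\theta_n)|\le x)\to F(x)$. The blocks are independent, so the empirical $\beta$-quantile of the numbers $b^{s/2}|\tau(\theta^{(j)})-\tau_0|$ tends to $x_\beta$ in probability. Replacing $\tau_0$ by $\tau(\theta_n)$ changes it by $O_P(b^{s/2}n^{-\rho/2})=o_P(1)$. Thus
$$b^{s/2}\hat q\xrightarrow{P}x_\beta,\qquad-2\ln\hat q/\ln b=s+O_P(1/\ln b).$$

Every other admissible fraction is at a distance of order at least $1/\sqrt{\ln b}$ from $s$. Hence $\mathrm P(\hat r=s)\to1$. The radius of the ball is therefore $n^{-s/2}(x_\beta+o_P(1))$, and Corollary 2.2 follows. □

### 3.7. Strong convergence rates

Set $\eta_n=(2\ln\ln n/n)^{1/2}$ and $v_n=\xi_n/\sqrt{2\ln\ln n}$, so that $M_n=M+\eta_nv_n$. By the compact law of the iterated logarithm in Hilbert space [13], $(v_n)$ is a.s. relatively compact. Its limit set $\mathcal K$ is the image of the unit ball under $\Sigma^{1/2}$.

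*Proof of Theorem 2.5.* If $\rho<\infty$, some $A_{\rho,k}$ contains an open ball $O$. Since the multiples of $\mathcal K$ are dense in $V$, there is $\lambda>0$ such that $\lambda O$ meets $\mathcal K$. Almost surely, $v_n/\lambda\in O$ infinitely often. As $\psi(\theta_n)=T(v_n/\lambda,\lambda\eta_n)$, Part i) follows from (8).

For Part ii), write $t^*=\vartheta(M+\varepsilon v)$. There are constants $c,C>0$ such that
$$c|t^*-\theta|^L\le M(\theta)-M(t^*)\le\varepsilon\,[v(t^*)-v(\theta)]\le C\varepsilon\|v\|\,|t^*-\theta|.\tag{13}$$
Hence $r(v)\ge1/(L-1)$ for all $v$, and $|\theta_n-\theta|=O(\eta_n^{1/(L-1)})$ a.s.

Conversely, choose subanalytically a point $t(s)$ realizing the minimum in the definition of $L$. By (F1), $(t(s)-\theta)/s$ tends to a unit vector $u$. Suppose that $u\cdot\nabla v(\theta)>0$, and take $s=\delta\varepsilon^{1/(L-1)}$ with $\delta>0$ small.

For small $\varepsilon$, the value of $M+\varepsilon v$ at $t(s)$ then exceeds its value at $\theta$ by at least $c'\varepsilon^{L/(L-1)}$, where $c'>0$ depends on $v$. By (13), the excess at $t^*$ is at most $C\varepsilon\|v\||t^*-\theta|$. Therefore $r(v)=1/(L-1)$.

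Since $G$ is nonsingular, $u\cdot\nabla\xi(\theta)>0$ with probability $1/2$. Thus $\rho=1/(L-1)$. The upper limit is constant by the Hewitt–Savage zero-one law. □

*Proof of Proposition 2.6.* Let $(\bar x_n,\bar y_n)$ be the sample mean. The map $\mu$ is a bijection of $\mathbb R^2$. Almost surely, for large $n$,
$$\theta_{n,2}=\bar y_n^{1/3},\qquad\theta_{n,1}^5+\theta_{n,1}|\bar y_n|^{2/3}=\bar x_n.\tag{14}$$
Since $\sqrt n(\bar x_n,\bar y_n)$ has the law of $(N_1,N_2)$, the weak limit follows. Moreover, $|\theta_{n,1}|\le|\bar x_n|^{1/5}$ and $\theta_{n,2}=O(\eta_n^{1/3})$ a.s. So $\eta_n^{-1/5}\theta_n$ is bounded, and its limit points lie in $[-1,1]\times\{0\}$.

Fix $|a|<1$ and $0<\delta<1/2$. Choose a smooth function $g$ with
$$g(0)=0,\qquad g(1-\delta)>0>g(1),\qquad a^2+\int_0^1g'^2<1.$$
By Strassen's theorem [21], the path $u\mapsto(au,g(u))$ is a.s. a uniform limit point of the partial sum paths up to time $N$, divided by $\sqrt{2N\ln\ln N}$.

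Hence, for infinitely many $N$, there is $n\in[(1-\delta)N,N]$ at which the second partial sum changes sign and $|\bar x_n/\eta_n-a|\le2\delta$. At these times $n|\bar y_n|\le|X_n|$, and $|X_n|\le\ln n$ eventually. Consequently $|\bar y_n|^{2/3}=o(\eta_n)$ along them, and (14) gives
$$|\theta_{n,1}^5/\eta_n-a|\le3\delta\quad\text{infinitely often}.$$
Letting $a$ and $\delta$ range over rational values shows that every point of $[-1,1]\times\{0\}$ is a limit point. □
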